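# Feedback Equilibrium Seeking with Unsynchronized Agents: Tight Bounds on the Cost of Plant Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data feedback equilibrium seeking can handle plant transients by waiting: all agents update together and measure after the plant has settled. With loop gain $L$, the tracking gain is then $O(\log L)$. We determine how much of this guarantee survives when $N$ agents have clock offsets and message delays known only to lie in $[0,\Delta]$. We consider exponentially stable plants with a Lipschitz condition on the Lyapunov function, and decentralized algorithms with a fixed Euclidean contraction factor. For large $L$, with time measured in plant time constants, the best worst-case tracking gain of a deterministic controller is
$$\Theta\big(\min\{\Delta+\log L,\ N\log L,\ L\}\big).$$
With zero-order holds it is
$$\Theta\big(\min\{\Delta+\log(NL),\ N\log(1+L/\sqrt N)\}\big).$$
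The lower bounds allow unlimited memory and communication. They hold for explicit nonlinear plants whose steady-state game is decoupled. The matching controllers send no messages, but read their local measurements continuously.

## I. Introduction

Generators in a grid and thermostats in a building act on a shared physical system, yet each runs on its own processor. Feedback equilibrium seeking (FES), introduced by Belgioioso et al. [1], steers such a system to an optimum or a Nash equilibrium by feeding measurements into an iterative algorithm.

The stability condition of [1] involves a sampling period, a relaxation parameter, and a product $L$ of Lipschitz constants that measures how strongly transients disturb the algorithm. Lengthening the period is very effective: about $\log L$ time constants suffice, for any number of agents. However, all agents must sample and update at the same instants. Otherwise, one agent's update may spoil another's measurement.

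The synchronous analysis was extended to local and nonmonotone problems in [2]. Continuous-time loops are studied with timescale separation in [3] and without it in [4]. Asynchronous tracking bounds for static plants appear in [5], [6]. For dynamic plants, singular perturbation results that cover asynchronous or random updates are given in [7], [8]. These works give sufficient conditions for particular schemes. Lower bounds on tracking are known for online first-order methods without plant dynamics [9], and it is classical that desynchronization can destabilize a given linear iteration [10]. We are not aware of a bound on the cost of unsynchronized transients that applies to every controller.

This paper gives such a bound and shows that it is tight. There are three contributions.

1. We construct a plant, satisfying all assumptions of [1], on which every deterministic controller has tracking gain $\Omega(\min\{\Delta+\log L,N\log L,L\})$. For large $N$ and $\Delta$, this is exponentially worse than the synchronous gain. A weaker bound, on the peak expected error, covers randomized controllers.
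2. We prove a stronger bound for zero-order holds, over a family of plants with arbitrarily fast stable modes. Holding the input can then cost an additional factor $\sqrt N$.
3. Under the assumptions of Section II, we match both deterministic bounds up to constants that depend only on the contraction factor.

The lower bounds use the shifting argument of Lundelius and Lynch [11]. The interference resembles that in the unsynchronized collision channel of Massey and Mathys [12]. Here, however, agents choose the size and shape of their moves, and the main task is to show that no choice avoids the interference.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $p$-norm, and $[u_i]_i$ a stacked vector. We write $|S|$ for Lebesgue measure, $\int\|du\|$ for total variation, and $a_+=\max\{a,0\}$. Logarithms are natural. Piecewise constant signals are right-continuous.

## II. Problem Setting

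Consider the plant
$$\dot x=f(x,u,w),\qquad y=g(x,w). \tag{1}$$
Agent $i\in\{1,\dots,N\}$ measures the block $y_i$ and chooses the block $u_i$ in a compact convex set $\mathcal U_i$. The unmeasured disturbance $w$ takes values in a compact set and is Lipschitz in time, with speed $\nu=\operatorname{ess\,sup}\|\dot w\|$.

**Assumption 1.** The map $f$ is locally Lipschitz, and $g$ is continuous and Lipschitz in $x$. There are a $C^1$ steady-state map $x_{\rm ss}(u,w)$, a $C^1$ function $V(x,u,w)$, and $\alpha_1,\alpha_2>0$ with
$$\alpha_1\|x-x_{\rm ss}\|^2\le V\le\alpha_2\|x-x_{\rm ss}\|^2,\qquad \nabla_xV^\top f\le-2V .$$

The decay rate fixes the unit of time. Let $h(u,w)=g(x_{\rm ss}(u,w),w)$, and let $u^*(w)$ be the desired equilibrium input.

**Assumption 2.** The map $u^*$ is 1-Lipschitz. There is an algorithm $T(u,y)=[T_i(u_i,y_i)]_i$, with $T_i$ Lipschitz and $\mathcal U_i$-valued, and a constant $c\in[0,1)$ such that
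$$\|T(u,h(u,w))-u^*(w)\|\le c\,\|u-u^*(w)\|.$$

**Assumption 3.** The function $W=\sqrt V$ satisfies
$$\|T(u,g(x,w))-T(u,h(u,w))\|\le L\,W(x,u,w),$$
$$|W(x,u,w)-W(x,u',w')|\le\|u-u'\|+\|w-w'\|/L .$$

**Remark 1.** Let $\ell_T,\ell_g,\ell_x$ be the Lipschitz constants of $T$ in $y$, of $g$ in $x$, and of $x_{\rm ss}$ in $u$. If $V=\|x-x_{\rm ss}\|^2/\ell_x^2$, one can take $L=\ell_T\ell_g\ell_x$, the product in [1, Lemma 2]. The Lipschitz constants in $w$ are normalized by choosing the unit of $w$. Our class is narrower than that of [1], mainly because $T$ is decentralized, the norm is Euclidean, and $W$ is Lipschitz in $(u,w)$. The lower bounds therefore apply to the class of [1] as well.

We now specify the controllers. Agent $i$ holds its initial input until an unknown time $s_i\in[0,\Delta]$. From then on, its clock reads $t-s_i$ and it observes $y_i$ continuously. It may send messages of arbitrary content to any agent. Each message has an unknown delay in $[0,\Delta]$.

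A *controller* consists of $N$ deterministic causal rules. Rule $i$ maps the history of agent $i$, indexed by its own clock, to a measurable input and to outgoing messages. The rules may depend on $N,L,c,\Delta,T$ and the sets $\mathcal U_i$. We require that closed-loop solutions, called *runs*, exist on $[0,\infty)$.

A controller is *zero-order-hold* (ZOH) if each $u_i$ is piecewise constant, with jumps at least $\tau_0$ apart. The designer may choose any $\tau_0>0$.

The *tracking gain* of a controller on a plant is the least $\gamma$ such that
$$\limsup_{t\to\infty}\|u(t)-u^*(w(t))\|\le\gamma\nu \tag{2}$$
in every run, for all initial conditions, disturbances, offsets and delays. Let $\Gamma$ be the infimum, over controllers, of the worst tracking gain under Assumptions 1–3. Define $\Gamma_{\rm zoh}$ likewise for ZOH controllers. Our problem is to determine both quantities.

## III. Control Strategies

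Agent $i$ can compute $v_i(t)=T_i(u_i(t),y_i(t))$. The three strategies below use only this signal. Fix $\beta\le1/8$, depending only on $c$, such that $1/\beta$ is an integer and
$$\sqrt{\kappa(1+\beta)}\,(c+4\beta)<1,\qquad \kappa:=\frac{1+4\beta}{(1-4\beta)(1-2\beta)}. \tag{3}$$

### A. Guard Intervals

In this strategy an agent moves to each new input either by a jump or along a linear ramp of duration $\Delta$. Set $K=L\sqrt N$ for jumps and $K=2L$ for ramps, and let
$$d=\log(2K/\beta),\qquad A=\Delta/\beta,\qquad\tau=A+3\Delta+d.$$
At local time $k\tau$, agent $i$ starts moving to $u_i^k$, the mean of $v_i$ over the local interval $[k\tau-\Delta-A,\ k\tau-\Delta]$.

When $\Delta=0$, take $K=L$ and replace the mean by a single sample. This is the controller of [1] without relaxation.

### B. Trimmed Averaging

Let
$$d=\log(1+L/\sqrt N),\qquad\tau=Nd/\beta^2,\qquad A=\tau/\beta.$$
At each local time $k\tau\ge A$, agent $i$ considers the last $A$ time units. Among the subsets of measure $(1-2\beta)A$, it selects one on which $v_i$ has least variance. It sets $u_i$ to the mean of $v_i$ on that subset.

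This is the least trimmed squares estimator [13]. A minimizing subset exists: for a given center, the best subset keeps the closest values, and the resulting cost is continuous in the center.

### C. Low Gain

As in classical timescale separation [3], let
$$\dot u_i=\varepsilon(v_i-u_i),\qquad\varepsilon=(1-c)/(8L).$$

## IV. Tracking Analysis

We first record what these strategies achieve.

**Lemma 1.** Let Assumptions 1–3 hold with $N,L\ge2$. Up to factors depending only on $c$, the tracking gains are at most the following.

| Strategy | Tracking gain | ZOH |
|---|---|---|
| Synchronous sampling ($\Delta=0$) | $\log L$ | yes |
| Guard intervals, jumps | $\Delta+\log(NL)$ | yes |
| Guard intervals, ramps | $\Delta+\log L$ | no |
| Trimmed averaging | $N\log(1+L/\sqrt N)$ | yes |
| Low gain | $L$ | no |

*Proof.* See Appendix A.

For the lower bounds, let $u,w\in[-1,1]^N$ and $\Lambda\ge4$. Consider the plant $\Sigma_\Lambda$ with state $(\xi,z)\in\mathbb R^N\times\mathbb R$:
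$$\begin{aligned}
\dot\xi&=\Lambda(u-\xi),& y_1&=\operatorname{sign}(w_1)\,(|w_1|-L|z|)_+,\\
\dot z&=-2z+\tfrac\Lambda2\|u-\xi\|,\qquad& y_i&=w_i\quad(i\ge2).
\end{aligned} \tag{4}$$
The actuators $\xi$ follow the inputs. Their motion excites a vibration level $z$, which opens a dead zone in the sensor of agent 1. Agent $i$ has cost $\frac12(u_i-y_i)^2$, with best response $T_i=\operatorname{proj}_{[-1,1]}(y_i)$. Thus $h(u,w)=u^*(w)=w$.

**Lemma 2.** Every $\Sigma_\Lambda$ satisfies Assumptions 1–3 with $c=0$, $\alpha_1=1$ and $\alpha_2=2$. It also satisfies the assumptions of [1], with $\ell_T=\ell_x=1$ and $\ell_g=L$.

*Proof.* See Appendix B.

Agents $2,\dots,N$ must move in order to follow their targets. We will offset their clocks so that these moves keep the dead zone open for a long time. The following definition states what is needed.

Let $H\ge1$ and $1\le n\le N-1$ be integers. An *$(H,n)$-family* consists of $\lceil n/2\rceil$ paths $\phi_i:\mathbb R\to\mathbb R$, each constant on $(-\infty,0]$ and on $[H,\infty)$, with
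$$|\phi_i(H)-\phi_i(0)|\ge\frac H{2\sqrt n}. \tag{5}$$
For $p\in\{1,2\}$ and shifts $\sigma_i$, put
$$Z(t)=\sup_{a<b\le t}e^{-2(t-a)}\big\|[\phi_i(b-\sigma_i)-\phi_i(a-\sigma_i)]_i\big\|_p .$$
Call $H$ *$p$-maskable* if, for some $n$, every $(H,n)$-family admits integer shifts $\sigma_i\in[0,\Delta/4]$ such that
$$Z(t)\ge\theta:=8H/L\qquad\text{for all }t\in[2H,3H]. \tag{6}$$

**Lemma 3.** Let $\Delta>0$. If $H$ is 2-maskable, every controller has tracking gain greater than $H/8-1$ on $\Sigma_4$. If $H$ is 1-maskable, every ZOH controller has tracking gain greater than $H/8-1$ on some $\Sigma_\Lambda$.

*Proof.* See Appendix C.

The 1-norm appears because small offsets separate the jumps of different agents, so that their effects add. Define
$$G_2=\min\{\Delta+\log L,\ N\log L,\ L\},$$
$$G_1=\min\{\Delta+\log(NL),\ N\log(1+L/\sqrt N)\}.$$

**Lemma 4.** There are absolute constants $c_0,L_0>0$ with the following property. For all $N\ge2$, $L\ge L_0$, $\Delta>0$ and $p\in\{1,2\}$, some $H\ge c_0G_p$ is $p$-maskable.

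*Proof.* See Appendix D.

The main result follows from these lemmas.

**Theorem 1.** There are absolute constants $c_1,L_0>0$, and a constant $C$ depending only on $c$, such that for all $N\ge2$, $L\ge L_0$ and $\Delta>0$, the optimal deterministic gains under Assumptions 1–3 satisfy
$$c_1G_2\le\Gamma\le CG_2,\qquad c_1G_1\le\Gamma_{\rm zoh}\le CG_1 .$$
The first lower bound holds on the single plant $\Sigma_4$, even if the agents know it. The second holds over the family $\{\Sigma_\Lambda\}$.

*Proof.* For the upper bounds, choose the best admissible strategy in Lemma 1, using $\log(1+L/\sqrt N)\le2\log L$ for $\Gamma$.

For the lower bounds, note that $G_p\ge\log L$, since $N\log(1+L/\sqrt N)$ increases with $N$. After enlarging $L_0$, the integer $H$ in Lemma 4 is therefore at least 16. Lemmas 2 and 3 give a gain greater than $H/8-1\ge c_0G_p/16$. ∎

**Corollary 1.** In the setting of Theorem 1, with $c$ fixed:

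(i) If $\Delta\ge L$ and $N\ge L/\log L$, then $\Gamma=\Theta(L)$.

(ii) If $N\ge L^2$ and $\Delta\ge L\sqrt N$, then $\Gamma_{\rm zoh}=\Theta(L\sqrt N)=\Theta(\sqrt N\,\Gamma)$.

In case (i), no deterministic protocol improves on low-gain integral control by more than a constant. Case (ii) shows a cost of the discrete updates favored for distributed systems in [1, Remark 2].

**Remark 2.** The loss is not caused by waiting for other agents' data. In (4), each agent has its own sensor for its own target, and a common clock gives gain $O(\log L)$ without any messages. The loss arises because the agents cannot arrange to be still at the same time.

Random update times are a natural remedy for such interference. The next result limits their benefit, in terms of the peak expected error.

**Theorem 2.** Let $N,L\ge2$ and $\Delta>0$. Let the agents share a random seed that is independent of the disturbance, offsets and delays, and suppose runs are unique for each seed. Suppose that on $\Sigma_4$, from zero initial state and input,
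$$\sup_t\mathbb E\|u(t)-w(t)\|\le\gamma\nu$$
for all offsets, all delays, and all disturbances that vanish on $[0,\Delta]$. Then, for an absolute constant $c_2>0$,
$$\gamma+1\ge c_2\min\{\Delta,\ N/\log N,\ L\}.$$

*Proof.* See Appendix E.

## V. A Linear Example

The plants (4) are nonlinear. For the particular controller of [1], sensitivity to offsets is already visible in a linear plant with two agents. Let
$$\dot x_1=\Lambda(u_1-x_1),\qquad\dot x_2=\Lambda(u_2-x_2),\qquad\dot x_3=u_1-x_3,$$
$$y_1=x_2/2,\qquad y_2=4(x_1-x_3),$$
with $T_i=\operatorname{proj}_{[-1,1]}(y_i)$ and no relaxation. Here $h(u)=(u_2/2,0)$. By [1, Theorem 2], the synchronous loop is stable for all large periods $\tau$.

Now let agent 2 sample and update a time $s$ after agent 1, where $0<s<\log2$ is arbitrarily small. Choose $\Lambda$ so that $\ell:=4(e^{-s}-e^{-\Lambda s})>2$. Near the origin the period map is linear. As $\tau\to\infty$, it converges to a map whose nonzero eigenvalues are those of
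$$u_1^+=u_2/2,\qquad u_2^+=\ell\,(u_1^+-u_1).$$
This map has determinant $\ell/2>1$. The loop is therefore unstable for all sufficiently large $\tau$.

## VI. Conclusion

The logarithmic tracking gain of sampled-data FES depends on synchronization. Under Assumptions 1–3, with fixed $c$ and large $L$, the best of guard intervals, trimmed averaging and low gain is optimal among deterministic controllers, up to constants. We have not determined the sharp dependence on $c$, the exact order for randomized controllers, or the optimal gain over linear plants.

## Appendix

### A. Proof of Lemma 1

Write $r=u^*(w)$ and $\delta=u-r$. The signal $r$ is $\nu$-Lipschitz, and $\delta$ is bounded by compactness. Assumptions 2 and 3 give
$$\|v-r\|\le c\|\delta\|+LW. \tag{7}$$
Between jumps of $u$, the upper Dini derivative of $W$ is at most $-W+\|\dot u\|+\nu/L$. A jump of $u$ raises $W$ by at most its norm. Hence, as $t\to\infty$,
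$$LW(t)\le L\int_{(0,t]}e^{-(t-s)}\|du(s)\|+\nu+o(1). \tag{8}$$
Below, $C$ denotes constants depending only on $c$. In the periodic strategies $\tau\ge1$.

*Guard intervals.* In real time, all averaging windows of round $k$ lie in $J_k=[k\tau-\Delta-A,\ k\tau]$. All moves of that round lie in $[k\tau,k\tau+2\Delta]$, so they end at least $d$ before $J_{k+1}$ begins.

Let $E_k=\|u^k-r(k\tau)\|$ and take any $D>\limsup E_k$. For large $k$, we have $\|u^k-u^{k-1}\|\le2D+\tau\nu$.

The variation of $u$ in round $k$ is at most $(K/L)\|u^k-u^{k-1}\|$. For jumps, this is the Cauchy–Schwarz inequality. For ramps, the speed is at most $\|u^k-u^{k-1}\|/\Delta$ on an interval of length $2\Delta$.

Summing (8) over past rounds gives, in the interior of $J_{k+1}$,
$$LW\le\frac{Ke^{-d}}{1-e^{-\tau}}(2D+\tau\nu)+\nu+o(1)\le\beta(2D+\tau\nu)+\nu+o(1).$$
There $u=u^k$, so (7) yields
$$\|v-r((k+1)\tau)\|\le(c+2\beta)D+4\tau\nu+o(1).$$
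Apply Jensen's inequality to each block and enlarge its window to $J_{k+1}$, which has length $(1+\beta)A$. Summing over blocks gives
$$E_{k+1}\le\sqrt{1+\beta}\,\big((c+2\beta)D+4\tau\nu\big)+o(1).$$
Letting $D\downarrow\limsup E_k$ and using (3), we get $\limsup E_k\le C\tau\nu$. On $[k\tau,(k+1)\tau)$ we have $\|u(t)-u^k\|\le\|u^k-u^{k-1}\|$, so the gain is at most $C\tau$.

If $\Delta=0$, the jumps are simultaneous. The same estimates then hold with $K=L$, just before each update.

*Trimmed averaging.* We first use an overlap argument familiar from robust mean estimation [14]. Let $S$ be the selected subset of a window, and let $G$ be any other subset of the same measure. Write $m_S,m_G$ for the means of $v_i$ on these sets, and $\varsigma_S^2\le\varsigma_G^2$ for the variances.

The set $P=S\cap G$ satisfies $|S\setminus P|/|P|\le\vartheta:=2\beta/(1-4\beta)$. Decomposing the variance over $P$ and $S\setminus P$ gives $\|m_P-m_S\|^2\le\vartheta\varsigma_S^2$. The same holds for $G$. For every vector $b$, therefore,
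$$\begin{aligned}
\|m_S-b\|^2&\le\big(\|m_G-b\|+2\sqrt\vartheta\,\varsigma_G\big)^2\\
&\le(1+4\vartheta)\big(\|m_G-b\|^2+\varsigma_G^2\big)=\frac\kappa A\int_G\|v_i-b\|^2 .
\end{aligned} \tag{9}$$
The final bound remains true if $G$ is enlarged.

Take $D>\limsup\|\delta\|$. Each agent updates once per period. On any late half-open interval of length $\tau$, the variation of $u$ is thus at most $M:=\sqrt N(2D+\tau\nu)$. Define
$$\zeta(t)=\int_{(0,t-d]}e^{-(t-s)}\|du(s)\|.$$
By Fubini's theorem, the integral of $\zeta$ over a late interval of length $\tau$ is at most $Me^{-d}+o(1)\le2Me^{-d}$.

Call $t$ *quiet* if no update occurs in $(t-d,t]$ and $\zeta(t)\le2Me^{-d}/(\beta\tau)$. By Markov's inequality, the other times in a late interval of length $\tau$ have measure at most $Nd+\beta\tau\le2\beta\tau$.

With $a=L/\sqrt N$, we have
$$\frac{L\sqrt N\,e^{-d}}{Nd}=\frac a{(1+a)\log(1+a)}\le1.$$
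So (8) gives $LW\le2\beta(2D+\tau\nu)+\nu+o(1)$ at quiet times.

Every block of $u(t)$ was computed from a window inside $[t-A-\tau,t]$. Apply (9) with $b=r_i(t)$, taking for $G$ the quiet times of that window. Sum over $i$ and use (7) to obtain
$$\|\delta(t)\|\le\sqrt{\kappa(1+\beta)}\,(c+4\beta)D+C\tau\nu+o(1).$$
By (3), the gain is at most $C\tau$.

*Low gain.* Convexity keeps $u_i$ in $\mathcal U_i$. For $t\ge\Delta$, (7) gives, in the sense of upper Dini derivatives,
$$\tfrac d{dt}\|\delta\|\le-\varepsilon(1-c)\|\delta\|+\varepsilon LW+\nu,$$
$$\dot W\le-W+\varepsilon(2\|\delta\|+LW)+\nu/L.$$
Then $X=\|\delta\|+2\varepsilon LW$ satisfies $\dot X\le-\frac12\varepsilon(1-c)X+2\nu$. The gain is at most $32L/(1-c)^2$. ∎

### B. Proof of Lemma 2

The steady state is $(u,0)$. Choose $q\in(1,2]$ so close to 1 that $\frac\Lambda2(2/3)^{1/(q-1)}\le1$. Put $\rho=\|u-\xi\|$ and
$$W=(|z|^q+\rho^q)^{1/q}.$$
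As a function of $(u-\xi,z)$, $V=W^2$ is $C^1$ away from zero and homogeneous of degree two. Hence it is $C^1$ everywhere. Also $z^2+\rho^2\le V\le2(z^2+\rho^2)$.

For constant $u$,
$$W^{q-1}\dot W\le-2|z|^q+\tfrac\Lambda2|z|^{q-1}\rho-\Lambda\rho^q .$$
If $|z|^{q-1}\le\frac32\rho^{q-1}$, the middle term is at most $\frac34\Lambda\rho^q$. Otherwise it is at most $|z|^q$, by the choice of $q$. Since $\Lambda\ge4$, both cases give $\dot W\le-W$.

The function $W$ is 1-Lipschitz in $u$ and independent of $w$. Moreover, $\|y-w\|\le L|z|\le LW$ and $T(u,h(u,w))=w=u^*(w)$. The remaining Lipschitz properties are immediate from (4). ∎

### C. Proof of Lemma 3

Suppose the gain is at most $\gamma:=H/8-1\ge0$, on $\Sigma_4$ if $p=2$, or on every $\Sigma_\Lambda$ if $p=1$. Let $n$ be as in the definition of maskability, and put $\nu=1/H$. All runs below start from zero state and input. Hence
$$z(t)=\tfrac12\int_0^te^{-2(t-s)}\|\dot\xi(s)\|\,ds. \tag{10}$$

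*Step 1: a reference run.* Use $\Sigma_4$, with all offsets zero and all delays equal to $\Delta/2$. For $2\le i\le n+1$, let $w_i$ be the triangular wave of period $2H$ and slopes $\pm\nu/\sqrt n$ that rises from zero on $[0,H]$. Let the other components vanish. The speed is $\nu$, and $y_1\equiv0$.

By (2) and (4),
$$\limsup\|u-w\|\le\gamma\nu,\qquad\limsup\|\xi-w\|\le(\gamma+\tfrac14)\nu.$$
Let $\psi=\xi$ if $p=2$, and $\psi=u$ if $p=1$. Put $t_m=2mH$. For large $m$, the increments of $\psi$ and $w$ over $[t_m,t_m+H]$ differ in norm by at most $2(\gamma+1)\nu=H\nu/4$.

Each of the $n$ moving targets has increment $H\nu/\sqrt n$. At most $n/4$ of the corresponding $\psi_i$ can therefore have an increment smaller than $H\nu/(2\sqrt n)$. Select $\lceil n/2\rceil$ of the others. The paths
$$\phi_i(t)=\psi_i(t_m+t)/\nu,\qquad0\le t\le H,$$
extended by constants, form an $(H,n)$-family. Choose shifts $\sigma_i$ satisfying (6). They may depend on $m$.

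*Step 2: shifted runs.* Take any offsets $s_i\in[0,\Delta/2)$ with $s_1=0$. Delay $w_i$ by $s_i$, keeping it zero until then. Give each message from $i$ to $j$ the delay $\Delta/2+s_j-s_i\in(0,\Delta)$.

Every agent then has the same local history as in the reference run. Delaying each $u_i$ by $s_i$ therefore produces a valid run. This is true for every $\Lambda$, because the outputs do not depend on $\Lambda$ when $w_1\equiv0$.

We claim that suitable offsets give
$$Lz(t_m+1+t)\ge H\nu/2\qquad\text{for all }t\in[2H,3H]. \tag{11}$$
Unselected agents always receive offset zero.

For $p=2$, keep $\Lambda=4$ and take $s_i=\sigma_i$. On any interval, Minkowski's inequality gives $\int\|\dot\xi\|\ge\|[\int|\dot\xi_i|]_i\|_2$. By (10) and (6),
$$z(t_m+1+t)\ge\frac{\nu Z(t)}{2e^2}\ge\frac4{e^2}\,\frac{H\nu}L .$$
Since $4/e^2>1/2$, (11) follows.

For $p=1$, the selected agents make at most $B=N(\lceil H/\tau_0\rceil+1)$ jumps in $(t_m,t_m+H]$ in the reference run. Put
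$$\eta=\frac{\min\{\tau_0,1,\Delta/4\}}{2B^2+1},\qquad s_i=\sigma_i+\eta_i,\qquad\eta_i\in\{0,2\eta,\dots,2B^2\eta\}.$$
Choose the $\eta_i$ one at a time so that these jumps, after shifting, are at least $\eta$ apart. This is possible because each pair of jumps excludes at most one grid value.

Always $|u_i-\xi_i|\le2$, and just before a jump of $u_i$ this difference is at most $2e^{-\Lambda\eta}$. A jump of size $J$ therefore moves $\xi_i$ by at least $J-4e^{-\Lambda\eta}$ during the next $\eta$ time units. These time intervals do not overlap, and $\eta_i+\eta\le1$. Hence (10) gives
$$z(t_m+1+t)\ge\frac{\nu Z(t)}{2e^2}-2Be^{-\Lambda\eta}.$$
This proves (11) for a sufficiently large $\Lambda$ that does not depend on $m$.

*Step 3: an invisible disturbance.* The offset vectors constructed above lie in a finite set. One of them therefore satisfies (11) for infinitely many $m$. Fix it.

For each such $m$, place a triangular pulse of height $H\nu/2$ and slopes $\pm\nu$ on $t_m+1+[2H,3H]$. These intervals are disjoint. Let $\omega$ be the sum of the pulses.

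By (11), setting $w_1=\omega$ or $w_1=-\omega$ leaves $y_1\equiv0$. The same inputs and states thus form a run for both disturbances, and both disturbances have speed at most $\sqrt2\,\nu$. At the peak of each pulse, $|u_1-w_1|\ge H\nu/2$ for at least one sign. One sign has this property infinitely often. This forces $\gamma\ge H/(2\sqrt2)$, a contradiction. ∎

### D. Proof of Lemma 4

We use the following case of the Chernoff bound. If $X$ is a sum of independent $[0,\vartheta]$-valued variables and $\mathbb EX\ge4$, then
$$\Pr(X<1)\le\exp\Big(-\frac{9\,\mathbb EX}{32\vartheta}\Big)\le e^{-1/\vartheta}. \tag{12}$$

*Step 1: no shifts.* Take $\sigma=0$, $a=0$ and $b=H$. On $[2H,3H]$,
$$Z\ge e^{-6H}\lceil n/2\rceil^{1/p}\frac H{2\sqrt n}.$$
With $n=1$, this shows that $\lfloor\frac16\log(L/16)\rfloor$ is 2-maskable. With $n=N-1$, it shows that $\lfloor\frac16\log(L\sqrt{N-1}/32)\rfloor$ is 1-maskable.

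This proves the lemma when $\Delta<12$ or $N\le512$, so assume otherwise. Since $\min\{\Delta+a,b\}\le a+\min\{\Delta,b\}$, it remains to find:

- a 2-maskable $H$ of order $\min\{\Delta,N\log L,L\}$;
- a 1-maskable $H$ of order $\min\{\Delta,N\log(1+L/\sqrt N)\}$.

We will have $H\le\Delta/12$ and shifts in $[0,3H]$, so the shifts are admissible. Unused paths receive shift zero.

*Step 2: the case $p=2$.* Set
$$d=\Big\lfloor\frac{\log L}{20}\Big\rfloor,\qquad H=\Big\lfloor\min\Big\{\frac\Delta{12},\ d\Big\lfloor\frac{N-1}4\Big\rfloor,\ 10^{-5}L\Big\}\Big\rfloor,\qquad n=4\lceil H/d\rceil.$$
Then $H$ has the required order and $n\le\min\{N-1,L\}$. The number $\theta'=e^4\theta$ satisfies $\theta'^2\le1/512$.

For integers $j$, called slots, let $m_i(j)=|\phi_i(j)-\phi_i(j-1)|$. These increments vanish unless $1\le j\le H$, and their sum is at least $H/(2\sqrt n)$. Call a path *abrupt* if some $m_i(j)\ge\theta'e^{2d}$.

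Suppose at least $n/4$ paths are abrupt. Shift $n/4$ of them so that their large increments end at the times $2H+ld$, for $0\le l<n/4$. Each gives $Z\ge\theta$ for the following $d$ time units. Together they give (6).

Otherwise, more than $n/4$ paths are not abrupt. For these paths define
$$b_i(j)=\min\{(m_i(j)/\theta')^2,\ 1/\log L\}.$$
Call a slot *capped* if the second entry attains the minimum. We claim that
$$\sum_jb_i(j)\ge32H/n. \tag{13}$$

If the uncapped increments sum to at least $H/(4\sqrt n)$, the Cauchy–Schwarz inequality gives
$$\sum_jb_i(j)\ge\frac H{16n\theta'^2}\ge\frac{32H}n.$$
If not, the capped increments sum to at least $H/(4\sqrt n)$. Since the path is not abrupt, their number is at least
$$\frac H{4\sqrt n\,\theta'e^{2d}}=\frac L{32e^4\sqrt n\,e^{2d}}\ge\frac{L^{2/5}}{32e^4}.$$
For $L\ge L_0$, this exceeds $(\log L)^2$. Then $\sum_jb_i(j)\ge\log L\ge8d\ge32H/n$, which proves (13).

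Shift these paths independently and uniformly in $\{H,\dots,3H-1\}$. For each $j\in\{2H,\dots,3H-1\}$, the index $j-\sigma_i$ takes every value in $\{1,\dots,H\}$ with probability $1/(2H)$. Hence $X_j=\sum_ib_i(j-\sigma_i)$ has mean at least 4.

By (12), $\Pr(X_j<1)\le1/L$. Since $H<L$, some choice of shifts gives $X_j\ge1$ for all these $j$. The increment vector over $[j-1,j]$ then has norm at least $\theta'$. Thus $Z\ge e^{-4}\theta'=\theta$ on $[j,j+1]$, and (6) holds.

*Step 3: the case $p=1$.* Take $n=N-1$ and set
$$\bar d=\max\{1,\lfloor\tfrac14\log(L/\sqrt n)\rfloor\},\qquad\bar Q=\Big\lfloor\frac{\min\{n,\ L\sqrt n\,e^{-4\bar d}\}}{512}\Big\rfloor .$$
If $L/\sqrt n\ge e^4$, the minimum equals $n$. Otherwise $\bar d=1$ and the minimum equals $e^{-4}L\sqrt n$. In both cases $\bar Q\ge1$, and $\bar Q\bar d$ has order $N\log(1+L/\sqrt N)$.

Let $H_0=\min\{\Delta/12,\bar Q\bar d\}$, and put
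$$d=\min\{\bar d,\lfloor H_0\rfloor\},\qquad Q=\lfloor H_0/d\rfloor,\qquad H=Qd.$$
Then $Q\le\bar Q$ and $H_0/2\le H\le H_0$. Use slots of length $d$, and define
$$b_i(j)=\frac{|\phi_i(jd)-\phi_i((j-1)d)|}{\theta e^{4d}}.$$
By (5),
$$\sum_jb_i(j)\ge\frac{Le^{-4d}}{16\sqrt n}\ge\frac{32Q}n.$$
Scale each $b_i$ down so that its sum equals $32Q/n$, which is at most 1.

It suffices to find shifts $\sigma_i=l_id$ such that
$$\sum_ib_i(j-l_i)\ge1\qquad\text{for }2Q\le j<3Q. \tag{14}$$
Indeed, each such inequality gives $Z\ge\theta$ on $[jd,(j+1)d]$.

We cover most slots at random and then repair the rest, following the alteration method [15]. Order the paths by their peaks $\max_jb_i(j)$, and split them into a lower and an upper half. Put any middle path in the lower half. The lower half has at least $n/4$ paths. The upper half has at least $Q$, since $n\ge512Q$. Let $\bar b\in(0,1]$ be the largest peak in the lower half.

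For the lower half, choose $l_i$ independently and uniformly in $\{Q,\dots,3Q-1\}$. Its contribution $X_j$ to (14) has mean at least 4 and variance at most $\bar b\,\mathbb EX_j$. By Chebyshev's inequality,
$$\Pr(X_j<1)\le\frac{\bar b\,\mathbb EX_j}{(\mathbb EX_j-1)^2}\le\frac{4\bar b}9 .$$
Some choice therefore leaves at most $\bar bQ/2$ deficient slots.

Every path in the upper half has peak at least $\bar b$. Repair each deficient slot by aligning with it the peaks of $\lceil1/\bar b\rceil\le2/\bar b$ such paths. This uses at most $Q$ paths, with $Q\le l_i<3Q$, and proves (14). ∎

### E. Proof of Theorem 2

Let $H=\lfloor10^{-5}\min\{\Delta,N/\log N,L\}\rfloor$ and $n=N-1$. It suffices to exclude $\gamma+1\le H/32$. Assume this inequality. Note that $n\ge32H\log(4H)$.

Use the reference run of Appendix C, with the waves starting at time $\Delta$. The increments of $\xi$ and $w$ over $[\Delta,\Delta+H]$ differ in expected norm by at most $2(\gamma+1)\nu\le H\nu/16$. With probability at least $3/4$, the difference is at most $H\nu/4$. In that event we obtain an $(H,n)$-family as before.

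Define $m_i$ and $\theta'$ as in Step 2 of Appendix D, and put $b_i=(m_i/\theta')^2$. The Cauchy–Schwarz inequality gives
$$\sum_jb_i(j)\ge\frac H{4n\theta'^2}\ge\frac{32H}n.$$
Scale each $b_i$ so that its sum equals $32H/n$. Every entry is then at most $1/\log(4H)$.

Draw the offsets of agents $2,\dots,N$ uniformly in $\{H,\dots,3H-1\}$, independently of each other and of the seed. Given the family, (12) and a union bound show that (6) holds with probability at least $3/4$. Hence some fixed offset vector gives (11), with $t_m$ replaced by $\Delta$, with probability at least $9/16$ over the seed.

Add one pulse of either sign, as in Step 3 of Appendix C. On that event, uniqueness implies that the two runs have the same inputs. For one of the signs, the expected error at the peak is at least $9H\nu/32$. Thus $\sqrt2\,\gamma\ge9H/32$, a contradiction. ∎
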